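# Which Loops Can Be Added to Loop-Free Restricted Quantifiers? A Dichotomy for One Universal Quantifier and a Counterexample for Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal X$ be a decidable quantifier-free theory with pairs, projections and two distinct constants. Cristiá and Rossi decide its extension with restricted quantifiers over finite sets, for formulas free of $\forall\exists$ loops. We ask which fixed constraints $\sigma(A)$ can be conjoined with all loop-free formulas without losing decidability. It suffices that $\sigma$ be *bounded*: any $k$ elements of a solution lie in a sub-solution whose size is computably bounded in $k$. We prove that boundedness is also necessary, over every such $\mathcal X$ and for all filters, when each conjunct of $\sigma$ has prefix $\exists^*\forall\exists^*$ or $\exists^*\forall^*$. A second universal quantifier changes the answer. Over binary trees we construct a constraint, with prefix $\exists\forall\forall\exists$ or $\exists\forall\exists\forall$, that has arbitrarily large minimal solutions and still preserves decidability.

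## 1 Introduction

A restricted quantifier (RQ) ranges over the members of a finite set. It is either universal (RUQ), written $\forall x\in A:\phi$, or existential (REQ), written $\exists x\in A:\phi$. Specifications nest them to state invariants such as
$$\sigma \;=\; \forall x\in A\ \exists y\in A:\phi(x,y), \tag{1}$$
which may say that every running process has a running parent. A verifier then has to decide formulas $\sigma\wedge\psi$, where $\sigma$ is fixed and $\psi$ changes with the proof obligation.

Cristiá and Rossi [5] give a solver for RQ over an arbitrary decidable quantifier-free theory. It terminates when no set feeds itself through a sequence of $\forall\exists$ alternations. Formula (1) is the smallest *loop* violating this condition. They exhibit loops on which their solver may diverge, and they single out the loop $R\subseteq R\circ S$ as the source of difficulty with relational composition.

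Divergence does not tell us whether the fault lies with the loop or with the solver. For a particular filter $\phi$ over a particular theory, a different algorithm might decide $\sigma\wedge\psi$ for all loop-free $\psi$. In that case we call $\sigma$ *admissible*. Undecidability of a whole class of loops does not settle the admissibility of any one of them.

In this paper we compare admissibility with *boundedness*, the property that allows a loop to be replaced by finitely many instances. Bounded constraints are admissible by a standard argument. For theories with pairs, projections and two distinct constants, our results are the following.

1. **A lower bound for individual loops** (Theorem 2). If every conjunct of $\sigma$ has prefix $\exists^*\forall\exists^*$ or $\exists^*\forall^*$, then $\sigma$ is admissible only if it is bounded. This holds for every theory and all filters, and covers the loops of [5] mentioned above.
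2. **An example showing that one RUQ is the limit** (Theorem 3). Over binary trees there is an admissible constraint with two RUQ and arbitrarily large minimal solutions. No solver with the output specification of [5] terminates on it.

Together they determine, among all prefixes beginning with $\exists$, those for which admissibility always implies boundedness (Corollary 1).

Section 2 gives the definitions and Section 3 treats bounded constraints. Section 4 proves the lower bound and Section 5 constructs the example. Section 6 applies the lower bound to concrete loops. Earlier work is discussed in Section 7, and Section 8 concludes. Two auxiliary lemmas are proved in the appendix.

## 2 Formal Syntax and Semantics

### 2.1 The Question in a Nutshell

**Example 1.** Consider two loops on a finite set of integers, with a parameter $p$:
$$\forall x\in A\ \exists y\in A: x=p\vee x<y, \qquad\qquad \forall x\in A\ \exists y\in A: x=p\vee x<y\le x+2 .$$
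A nonempty solution of the first has maximum $p$, so each of its members $x$ lies in the sub-solution $\{x,p\}$. A solution of the second that contains $0$ has at least $p/2$ members. Both loops have the same quantifiers and the same domain graph. We shall see that only the first is admissible. ∎

### 2.2 Formulas

**Definition 1 (Theories).** A *theory* $\mathcal X$ is a structure with equality whose quantifier-free formulas, the *$\mathcal X$-formulas*, have a decidable satisfiability problem. We assume closed terms $0,1$ with different values, a pairing function $(\cdot,\cdot)$, and projections satisfying $\pi_i((x_1,x_2))=x_i$.

Such a structure is infinite. Tuples are nested pairs. Pairing is also required in [5], where pairs are taken apart by control terms; we use projections for that purpose.

**Definition 2 (Formulas).** *Formulas* are built from $\mathcal X$-formulas with $\wedge$, $\vee$, $\forall x\in B$ and $\exists x\in B$, where the *domain* $B$ is a set variable. Set variables denote finite sets of elements of $\mathcal X$. A *chain* is a formula
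$$Q_1x_1\in B_1\cdots Q_nx_n\in B_n:\phi,$$
where $\phi$, the *filter*, is an $\mathcal X$-formula. Its *prefix* is $Q_1\cdots Q_n$. A solution of a formula is *full* if all its sets are nonempty.

We write $t\in B$ for $\exists x\in B:x=t$. Quantifiers over $\{t_1,\dots,t_l\}$ or $\{t_1,\dots,t_l\}\cup B$ abbreviate the evident conjunctions and disjunctions.

**Definition 3 (Loop-free formulas).** A formula has an *arc* $B\to B'$ if a REQ over $B'$ lies in the scope of a RUQ over $B$. It is *loop-free* if its arcs form no directed cycle. An arc $B\to B$ counts as a cycle.

For conjunctions of chains this is the class $\Phi_{\forall\exists}$ of [5] (Lemma 8).

### 2.3 Constraints

**Definition 4 (Constraints).** A *constraint* $\sigma$ is a conjunction of chains whose only set variable is $A$. Its free element variables are its *parameters*. It is *simple* if each chain has prefix in $\exists^*\forall^*$ or in $\exists^*\forall\exists^*$.

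**Definition 5 (Admissibility).** $\mathrm{SAT}(\sigma)$ is the following problem: given a loop-free formula $\psi$, is $\sigma\wedge\psi$ satisfiable? We call $\sigma$ *admissible* if $\mathrm{SAT}(\sigma)$ is decidable.

**Definition 6 (Boundedness).** A *sub-solution* of a solution $A$ of $\sigma$ is a subset of $A$ that satisfies $\sigma$ with the same parameter values. Let $g_\sigma(k)\in\mathbb N\cup\{\infty\}$ be the least $b$ such that, in every solution, every subset of size at most $k$ lies in a sub-solution of size at most $b$. We call $\sigma$ *bounded* if $g_\sigma$ is bounded above by a computable function $\mathbb N\to\mathbb N$.

**Remark 1 (Several sets).** Chains over $A_1,\dots,A_h$ are treated as chains over $A=\{(i,x):x\in A_i\}$, with distinct closed terms as tags. This does not change their prefixes. Loop-freeness of $\psi$ then refers to the graph in which $A_1,\dots,A_h$ form a single node, so $\psi$ cannot close a new loop through $\sigma$. ∎

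## 3 A Solver for Bounded Constraints

### 3.1 Grounding

We first record the usual instantiation argument for stratified formulas [1, 8], in the form needed later.

Let $\psi$ be loop-free, with distinct bound variables. List $A$ and the set variables of $\psi$ as $B_1,\dots,B_q$, so that all arcs go to higher indices. Let $F$ be a finite set of $\mathcal X$-terms whose variables are new. We define sets of *names* $N_1,\dots,N_q$ in this order.

- Suppose $\exists y\in B_j$ is enclosed by RUQ over $B_{i_1},\dots,B_{i_r}$. For every $\bar\nu\in N_{i_1}\times\dots\times N_{i_r}$, put a new variable $y[\bar\nu]$ into $N_j$.
- If $B_j$ is $A$, also put the terms of $F$ into $N_j$.

Let $W$ be the set of names of the first kind that belong to $A$. It does not depend on $F$.

The $\mathcal X$-formula $\Gamma(F)$ is obtained from $\psi$, working from the outside in. A RUQ over $B_j$ becomes a conjunction over $N_j$. A REQ is deleted and its variable $y$ becomes $y[\bar\nu]$, where $\bar\nu$ lists the names substituted for the enclosing universal variables.

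A member of $F$ *involves* itself, and $y[\bar\nu]$ involves what the names $\bar\nu$ involve. An atom of $\Gamma(F)$ involves what the names substituted for its enclosing universal variables involve.

**Lemma 1 (Grounding).**

(a) If a valuation $\alpha$ satisfies $\Gamma(F)$, then $\psi$ has a solution that agrees with $\alpha$ on element variables and has $A=\alpha(W)\cup\alpha(F)$.

(b) For every full solution of $\psi$ there are functions $f_y$ with the following property. Keep the values of the free element variables of $\psi$. Give the variables of $F$ any values that put all terms of $F$ in $A$. Give $y[\bar\nu]$ the value of $f_y$ at the values of $\bar\nu$. Then $\Gamma(F)$ is true.

(c) In (b), the values of $W$ form a set $C\subseteq A$ independent of $F$. Every $A'$ with $C\subseteq A'\subseteq A$ is the value of $A$ in a solution of $\psi$ with unchanged element variables.

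(d) From $\psi$ one can compute $\ell\ge1$ such that, for every $F$, each atom of $\Gamma(F)$ involves at most $\ell$ members of $F$. Moreover, a valuation falsifying $\Gamma(F)$ falsifies $\Gamma(F')$ for some $F'\subseteq F$ with $|F'|\le\ell$.

*Proof.* (a) Set $B_j=\alpha(N_j)$ and use induction on subformulas. Every member of $B_j$ has a name in $N_j$, and every witness name for $B_j$ has its value in $B_j$.

(b) Define the $f_y$ from the outside in. Given values in their domains for the universal variables enclosing $\exists y\in B_j$, let $f_y$ choose a witness in $B_j$ if there is one. In all other cases let it choose any member of $B_j$. Every name in $N_j$ then has its value in $B_j$. By induction, every true instance of a subformula has a true grounding.

(c) The first claim follows from the definition of $W$. For the second, let $F$ consist of variables naming the members of $A'$, and apply (b) and then (a).

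(d) Let $u\ge2$ bound the number of RUQ in $\psi$. By induction, a name in $N_j$ involves at most $u^j$ members of $F$. Put $\ell=u^{q+1}$, which gives the first claim.

If $\Gamma(F)$ is false, descend through it, following one false conjunct of each conjunction and both sides of each disjunction. Each RUQ of $\psi$ is instantiated at most once. Let $F'$ consist of the members involved in the chosen names. The same choices falsify $\Gamma(F')$. ∎

**Lemma 2 (Small solutions suffice).** Given $\sigma$, a loop-free $\psi$ and $b\in\mathbb N$, one can decide whether $\sigma\wedge\psi$ has a solution with $|A|\le b$. Furthermore, $\sigma$ is admissible if from each loop-free $\psi$ one can compute $b$ such that, whenever $\sigma\wedge\psi$ has a full solution, it has a solution with $|A|\le b$.

*Proof.* Declaring some set variables empty, and replacing their quantifiers by truth values, preserves loop-freeness. Every solution is a full solution of one of the finitely many formulas obtained in this way. Conversely, their solutions yield solutions of the original formula. So Lemma 1(a,b), with $F=\emptyset$, decides loop-free formulas.

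Substituting $\emptyset$ or $\{a_1,\dots,a_b\}$ for $A$, with new variables $a_i$, makes $\sigma\wedge\psi$ loop-free. This proves the first claim. For the second, apply the first claim to the largest bound obtained by declaring some variables other than $A$ empty. ∎

### 3.2 The Reach of Instantiation

**Theorem 1 (Bounded constraints).** Every bounded constraint is admissible.

*Proof.* Take a full solution of $\sigma\wedge\psi$ and the set $C$ of Lemma 1(c). There is a sub-solution $A'\supseteq C$ of $\sigma$ with at most $g_\sigma(|W|)$ members. By Lemma 1(c), $A'$ extends to a solution of $\sigma\wedge\psi$. Lemma 2 now applies. ∎

The solver of [5] returns finitely many *irreducible formulas* that together have exactly the solutions of the input, up to new variables [5, Section 3.3 and Theorem 1]. An irreducible formula is a conjunction of an $\mathcal X$-formula, RUQ with variable domains, and equations $B=\{t_1,\dots,t_l\}$ or $B=\{t_1,\dots,t_l\}\cup B'$ whose left sides occur nowhere else. No solver with this output specification can go beyond Theorem 1.

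**Proposition 1.** If such a solver terminates on $\sigma\wedge c_1\in A\wedge\dots\wedge c_k\in A$, with new variables $c_i$, then $g_\sigma(k)$ is at most the length of its output. If it terminates for every $k$, then $\sigma$ is bounded.

*Proof.* Extend a solution of the input to a solution of one of the returned formulas. Empty every set variable that is not a left side, and recompute the left sides. The RUQ are now vacuously true, so we still have a solution. The new $A$ is a subset of the old one, contains the $c_i$, and is listed explicitly in the output. ∎

## 4 Decidability of Simple Constraints

**Theorem 2 (Dichotomy).** Let $\mathcal X$ be any theory as in Definition 1, and let $\sigma$ be a simple constraint.

(a) If $g_\sigma(k)=\infty$ for some $k$, then $\mathrm{SAT}(\sigma)$ is r.e.-complete. This holds already for inputs that are conjunctions of chains with two set variables and a single arc.

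(b) $\sigma$ is admissible if and only if it is bounded.

(c) Suppose every chain of $\sigma$ has prefix in $\exists^*\forall^*$ or $\forall\exists^*$. Then $\mathrm{SAT}(\sigma)$ is decidable if $g_\sigma(1)<\infty$, and r.e.-complete otherwise.

A loop-free formula can describe a linear order on $A$ and a partial successor relation. It cannot say that successors exist, because that statement is a loop. The idea is to make $\sigma$ say it. In a minimal solution, deleting the successor of $t$ destroys $\sigma$, and the reason for this can be recorded by universal statements. We need to know nothing about the filters.

Write $\sigma=\sigma_0\wedge\sigma_1$, where $\sigma_0$ collects the $\exists^*\forall^*$ chains. Let $e$ be the number of REQ in $\sigma_0$. The other chains can share their universal variable, so we may assume
$$\sigma_1\;=\;\exists\bar u\in A\ \forall x\in A\ \exists\bar y\in A:\phi(\bar u,x,\bar y).$$
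If $A$ satisfies $\sigma_0$, so does every subset of $A$ containing a choice of witnesses for these $e$ REQ.

### 4.1 Forcing a Successor Relation

Fix $k\ge1$ and element variables $c_1,\dots,c_k,\mathit{lo},\mathit{hi}$, all required to lie in $A$. For the moment we allow auxiliary relations on $A$. These are $<$ and $S$, together with a unary relation $P_{\bar u,t}$ and a binary relation $\prec_{\bar u,t}$ whose subscripts are further arguments. In the following statements, all variables other than $c_1,\dots,c_k,\mathit{lo},\mathit{hi}$ and the parameters are universally quantified over $A$.

- **(R1)** $<$ is a strict linear order with least element $\mathit{lo}$ and greatest element $\mathit{hi}$.
- **(R2)** $S(t,t')\Rightarrow t<t'\wedge\neg(t<z\wedge z<t')$.
- **(R3)** $\prec_{\bar u,t}$ is irreflexive and transitive.
- **(R4)** $t\neq\mathit{hi}\Rightarrow\bigvee_iP_{\bar u,t}(c_i)\vee\bigvee_iP_{\bar u,t}(u_i)$.
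- **(R5)** $P_{\bar u,t}(x)\wedge\phi(\bar u,x,\bar y)\Rightarrow S(t,x)\vee\bigvee_i\bigl(P_{\bar u,t}(y_i)\wedge y_i\prec_{\bar u,t}x\bigr)$.

**Lemma 3 (Soundness).** If a finite set $A$ satisfies $\sigma$ and (R1)–(R5), then $S$ is the successor relation of $<$.

*Proof.* By (R2), $S$ is contained in the successor relation. Let $\bar u$ witness $\sigma_1$, and let $t\ne\mathit{hi}$. By (R4), $P_{\bar u,t}$ is nonempty. By (R3) and finiteness, it has a $\prec_{\bar u,t}$-minimal member $x$. Choose $\bar y$ in $A$ with $\phi(\bar u,x,\bar y)$. Minimality excludes the last disjunction of (R5), so $S(t,x)$ holds. ∎

**Lemma 4 (Completeness).** Suppose $g_\sigma(k_0)=\infty$, and let $k=k_0+e+1$. Then arbitrarily large solutions of $\sigma$ can be equipped with relations and elements satisfying (R1)–(R5).

*Proof.* Fix $n$. Some solution $A^+$ has a subset of size at most $k_0$ that lies in no sub-solution of size at most $n$. Add to this subset witnesses for $\sigma_0$ and one arbitrary member of $A^+$. List the result as $C=\{c_1,\dots,c_k\}$, allowing repetitions.

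Let $A$ be a minimal set with $C\subseteq A\subseteq A^+$ that satisfies $\sigma_1$. It also satisfies $\sigma_0$, and hence $|A|>n$. Choose any linear order on $A$, with successor relation $S$. For $t=\mathit{hi}$, leave $P_{\bar u,t}$ and $\prec_{\bar u,t}$ empty.

Now take any $\bar u$ in $A$ and any $t$ with successor $d$. Define
$$A_0=A,\qquad A_1=A\setminus\{d\},\qquad A_{i+1}=\{x\in A_i:\ \exists\bar y\in A_i\ \phi(\bar u,x,\bar y)\}\quad(i\ge1).$$
The sequence stabilises at a set $A_\infty$. Put $P_{\bar u,t}=A\setminus A_\infty$. Give rank $i$ to the members of $A_i\setminus A_{i+1}$, and let $\prec_{\bar u,t}$ compare ranks within $P_{\bar u,t}$. Then (R3) holds.

If $A_\infty$ contained $C$ and $\bar u$, it would be a proper subset of $A$ containing $C$ and satisfying $\sigma_1$. This contradicts minimality, so (R4) holds.

For (R5), let $x\in P_{\bar u,t}$. If $x=d$, then $S(t,x)$. Otherwise $x$ has some rank $i\ge1$, and no witness tuple for $x$ lies inside $A_i$. So every witness tuple in $A$ has a component of smaller rank. ∎

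### 4.2 Proof of Theorem 2

*(a)* The problem is r.e. by Lemma 2. For hardness, let $\mathcal M$ be a deterministic Turing machine started on a blank one-way tape. Assume that it never moves off the left end and that halting configurations repeat. As in the usual proof of Trakhtenbrot's theorem [11], introduce relations $Q_s(t,i)$, meaning that cell $i$ has content $s$ at time $t$. Contents record the head and the state. Add universal statements saying:

- every cell has exactly one content at each time;
- row $\mathit{lo}$ is the initial configuration;
- if $S(t,t')$, row $t'$ follows from row $t$ by the local rule of $\mathcal M$, where $S$ also gives the neighbouring cells and the missing neighbours of $\mathit{lo}$ and $\mathit{hi}$ are read as blank;
- row $\mathit{hi}$ contains no non-halting state.

When $S$ is the successor relation, these statements are satisfiable exactly if $\mathcal M$ halts within $|A|-1$ steps. By Lemmas 3 and 4, they are therefore satisfiable together with $\sigma$ and (R1)–(R5) exactly if $\mathcal M$ halts.

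It remains to remove the auxiliary relations. Pad them to a common arity $r$ and call them $R_1,\dots,R_h$. We store them in a table $B$:
$$\forall x_1,\dots,x_r\in A\ \exists\tau\in B:\pi_1(\tau)=(x_1,\dots,x_r),$$
$$\forall\tau,\tau'\in B:\pi_1(\tau)=\pi_1(\tau')\Rightarrow\tau=\tau'.$$
Let $\beta_j(\tau)$ say that the $j$th component of $\pi_2(\tau)$ is $1$. A statement $\forall\bar z\in A:\theta$ with relational atoms $R_{j_1}(\bar z_1),\dots,R_{j_l}(\bar z_l)$ becomes
$$\forall\bar z\in A\ \forall\tau_1,\dots,\tau_l\in B:\ \Bigl(\bigwedge_i\pi_1(\tau_i)=\bar z_i\Bigr)\Rightarrow\theta',$$
where $\theta'$ has $\beta_{j_i}(\tau_i)$ in place of $R_{j_i}(\bar z_i)$.

Every tuple over $A$ has exactly one entry in $B$, and any relations can be stored in this way. Hence satisfiability is preserved. Together with the memberships of the $c_i$, $\mathit{lo}$ and $\mathit{hi}$, we obtain a conjunction of chains whose only arc is $A\to B$.

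*(b)* One direction is Theorem 1. Conversely, let $\sigma$ be admissible. By (a), $g_\sigma$ is finite everywhere. For $k,b\ge1$, consider the loop-free formula
$$\psi_{k,b}\;=\;\bigwedge_{i\le k}c_i\in A\ \wedge\ \forall x_1,\dots,x_b\in A:\neg\sigma[\{c_1,\dots,c_k,x_1,\dots,x_b\}],$$
where $\sigma[\cdot]$ is the $\mathcal X$-formula obtained by substituting the listed set for $A$. If $b\ge g_\sigma(k)$, then $\sigma\wedge\psi_{k,b}$ is unsatisfiable. If it is unsatisfiable, then $g_\sigma(k)\le k+b$. Searching for the first such $b$ computes a bound for $g_\sigma(k)$. Finally, $g_\sigma(0)\le g_\sigma(1)$.

*(c)* Here $\bar u$ is empty, so $\sigma_1$ is preserved by unions. Given $k$ members of a solution, add witnesses for $\sigma_0$. Put each of these elements into a sub-solution of size at most $g_\sigma(1)$, and take the union. This shows $g_\sigma(k)\le(k+e)\,g_\sigma(1)$ when $g_\sigma(1)$ is finite. Now apply Theorem 1 or part (a). ∎

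## 5 Avoiding Boundedness with Two RUQ

Let $\mathcal T$ be the theory of finite binary trees. Its elements are generated freely from $0$ by pairing, its only predicate is equality, and $\pi_i(0)=0$. Projections can be eliminated with new variables, so satisfiability is decidable by unification [10].

We identify the number $n+1$ with the tree $(0,n)$, so that $n$ has height $n$. A list $[c_0,\dots,c_l]$ is the tree $(c_0,(\cdots(c_l,0)\cdots))$. Its suffixes include itself and $0$.

**Theorem 3 (An unbounded admissible constraint).** There is a $\mathcal T$-formula $\mu(u,x,y,z)$ such that the constraints
$$\sigma_{\rm a}=\exists u\in A\ \forall x\in A\ \forall z\in A\ \exists y\in A:\mu,\qquad \sigma_{\rm b}=\exists u\in A\ \forall x\in A\ \exists y\in A\ \forall z\in A:\mu$$
are equivalent, have arbitrarily large minimal solutions, and are admissible.

In particular $g_{\sigma_{\rm a}}(0)=\infty$. By Proposition 1, no solver returning irreducible formulas terminates on $\sigma_{\rm a}$.

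Here is the plan. A solution will contain the record of a computation and a clique. A long computation forces the presence of *decoys*. These are smaller solutions in which the clique has been replaced by a Ramsey graph that just fails to contain it. No decoy contains a solution. However, a loop-free formula that accepts a large enough decoy must also accept a version in which the clique is present.

### 5.1 The Construction

We use the following special case of the Nešetřil–Rödl theorem [13].

> For all $m,n\ge1$ there is a finite simple graph $G_{m,n}$ with no clique of size $2m+1$ such that, whenever its $m$-cliques are coloured with at most $n$ colours, some $2m$-clique has all its $m$-cliques of the same colour.

These graphs can be found by exhaustive search. We choose them computably, with pairwise disjoint sets of natural numbers as vertex sets. Put $I_m=\{1,\dots,2m+1\}$.

**Markers and links.** The *key* of a tree $x$ is $\pi_1(x)$. We use two kinds of trees with key $\kappa$:
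$$\text{markers }\ \langle\kappa,s\rangle=(\kappa,(0,s)),\qquad\text{links }\ \langle\kappa,i,j,v,w\rangle=(\kappa,(1,(i,j,v,w))).$$
This link *assigns* $v$ to position $i$ and $w$ to position $j$. Two links are *compatible* if together they assign at most one tree to each position.

**Programs.** A program has finitely many registers holding trees. Its instructions assign a term to a register, jump on an equation, or halt. Such programs compute all partial computable functions on trees [9].

We add two instructions that leave the registers unchanged. One *requests the tree* held in the first register. The other *requests a link* for the positions held in the first two registers. A configuration is a tuple consisting of an instruction number and the register contents. Halting configurations have no successor.

We need a program that halts exactly on the inputs $n\ge1$ and behaves as follows. Let $\kappa_n$ be the list of configurations of its run on $n$, and define
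$$M_n=\{\langle\kappa_n,s\rangle: s\text{ is a suffix of }\kappa_n\},$$
$$L_{m,n}=\{\langle\kappa_m,i,j,v,w\rangle: i<j\text{ in }I_m,\ \{v,w\}\text{ is an edge of }G_{m,n}\},$$
$$D_n=\bigcup_{1\le m<n}M_m\ \cup\bigcup_{1\le m<n'\le n}L_{m,n'} .$$
On input $n$, the program requests each member of $D_n$, and a link for each pair $i<j$ in $I_n$. It makes each of these requests exactly once and makes no others.

The self-reference is resolved by the usual diagonal construction. Write a program $\Pi$ with two inputs $p,n$, which diverges unless $n$ is a positive number. It obtains $\kappa_m$, for $m<n$, by simulating the program with code $p$ on the inputs $p,m$. It then makes the required requests and halts.

Call a configuration *initial* if it starts $\Pi$ with the code of $\Pi$ as first input. By induction on $n$, these runs behave as described. The keys $\kappa_n$ are distinct and computable from $n$.

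**The filter.** A marker $\langle\kappa,s\rangle$ *asks* if $s=(c,s')$ and the configuration $c$ makes a request. A tree *answers* it if it is the requested tree, or a link with key $\kappa$ and the requested positions, according to the kind of request. A tree $y$ *extends* $\langle\kappa,s\rangle$ if $s=\kappa$ or $y=\langle\kappa,(c,s)\rangle$ for some $c$.

With $\kappa=\pi_1(u)$, let $\mu$ be the conjunction of the following conditions.

- **(C1)** $u=\langle\kappa,0\rangle$, and $\kappa$ is a pair whose first component is an initial configuration.
- **(C2)** If $x=\langle\kappa,s\rangle$, then $s=0$, or $s=(c,0)$ with $c$ halting, or $s=(c,(c',s'))$ with $c'$ the successor configuration of $c$.
- **(C3)** If $x$ is a marker with key $\kappa$, then $y$ answers $x$ if $x$ asks, and $y$ extends $x$ otherwise.
- **(C4)** If $z$ is a marker with key $\kappa$ that asks, and $x$ answers $z$, then $y$ extends $z$.
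- **(C5)** If $x$ and $z$ are links with key $\kappa$, they are compatible.

Each condition only compares terms built from subtrees at bounded depth. Projections reach these subtrees, so $\mu$ is a $\mathcal T$-formula.

### 5.2 The Solutions

A finite set $A$ *has index* $n\ge1$ if:

- **(I1)** its markers with key $\kappa_n$ are exactly the members of $M_n$;
- **(I2)** $D_n\subseteq A$;
- **(I3)** for all $i<j$ in $I_n$, it contains some link $\langle\kappa_n,i,j,v,w\rangle$;
- **(I4)** any two of its links with key $\kappa_n$, equal or not, are compatible.

Beyond (I2), nothing is required of trees with other keys.

**Lemma 5 (Solutions).** Each of $\sigma_{\rm a}$ and $\sigma_{\rm b}$ holds in $A$ exactly if $A$ has an index.

*Proof.* Clearly $\sigma_{\rm b}$ implies $\sigma_{\rm a}$. Suppose $u$ witnesses $\sigma_{\rm a}$, and let $\langle\kappa,s\rangle\in A$ with $s\neq\kappa$. If this marker does not ask, (C3) gives a marker $\langle\kappa,(c,s)\rangle\in A$. If it asks, (C3) gives an answer in $A$, and (C4) then gives such a marker.

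The lists grow and $A$ is finite, so repeating this step reaches $\langle\kappa,\kappa\rangle$. Thus $s$ is a suffix of $\kappa$. Starting from $u$, we see that every suffix has its marker in $A$. By (C1) and (C2), $\kappa$ is a halting run from an initial configuration, so $\kappa=\kappa_n$ for some $n$. This proves (I1). Condition (C3) gives (I2) and (I3), and (C5) gives (I4).

Conversely, let $A$ have index $n$, and put $u=\langle\kappa_n,0\rangle$. Then (C1), (C2) and (C5) hold. We choose $y$ from $x$ alone.

- If $x\in M_n$, choose $y$ to satisfy (C3). Condition (C4) is vacuous, since $x$ is not a link and the members of $D_n$ have other keys.
- If $x\notin M_n$, then (C3) is vacuous. No request is repeated, so $x$ answers at most one $z\in M_n$. Choose $y\in M_n$ extending this $z$, or arbitrarily if there is none.

Hence $\sigma_{\rm b}$ holds. ∎

**Lemma 6 (Large minimal solutions).** For every $n\ge1$, the set
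$$Z_n=M_n\cup D_n\cup\{\langle\kappa_n,i,j,0,0\rangle:i<j\text{ in }I_n\}$$
is a minimal solution, and $|Z_n|\ge n$.

*Proof.* The set $Z_n$ has index $n$, and the size bound is clear. Suppose a subset has index $m$. By (I1), $m\le n$. If $m<n$, then (I3) and (I4) assign pairwise adjacent vertices to the $2m+1$ positions, in a disjoint union of graphs $G_{m,n'}$. That is impossible. So $m=n$, and (I1)–(I3) force the subset to be $Z_n$. ∎

### 5.3 Decidability

Call a finite set $\Theta$ of $\mathcal T$-terms *saturated* if it contains $0$, is closed under subterms, and contains $(\pi_1(t),\pi_2(t))$ whenever it contains $\pi_1(t)$ or $\pi_2(t)$. Lemma 9 in the appendix shows that a pattern of equalities and height comparisons on $\Theta$ that is realisable three terms at a time has its equalities realised by a single valuation.

**Lemma 7 (Small solutions).** From a loop-free $\psi$ one can compute $b$ such that, if $\sigma_{\rm a}\wedge\psi$ has a full solution, then it has a solution with $|A|\le b$.

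*Proof.* Take $W$, $\Gamma$ and $\ell$ from Section 3.1, and put $k=|W|$.

*The bound.* Write trees as closed terms and take new variables $v_i$. For each $m$, let
$$F_m=M_m\cup D_m\cup\{\langle\kappa_m,i,j,v_i,v_j\rangle:i<j\text{ in }I_m\}.$$
Let $\Theta_m$ be the least saturated set containing $F_m$, the terms of $\Gamma(F_m)$, and the terms $\pi_1(w)$ for $w\in W$. It also contains $\kappa_m$.

The *support* of $v_i$ is $\{i\}$, and that of $y[\bar\nu]$ is the union of the supports of $\bar\nu$. Free variables of $\psi$ have empty support. The support of a term is the union of the supports of its variables. By Lemma 1(d), every term of $\Theta_m$ has support of size at most $2\ell$. The members of $W$ have empty support. Put
$$r_m=4^{\,2^{2m+1}|\Theta_m|^2},\qquad n_0=\max\{r_m:6\ell\le m\le6\ell+k\},\qquad b=k+\max_{1\le n\le n_0}|Z_n| .$$

Take a full solution of $\sigma_{\rm a}\wedge\psi$. Let $n$ be an index of $A$, and let $f_y$ and $C$ be as in Lemma 1.

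If $n\le n_0$, keep only $C$, $M_n$, $D_n$, and one link with key $\kappa_n$ for each pair $i<j$ in $I_n$. This subset has index $n$ and size at most $b$, so Lemma 1(c) finishes the proof.

Assume now that $n>n_0$. Since $|C|\le k$, there is an $m$ with $6\ell\le m\le6\ell+k$ such that no member of $C$ has key $\kappa_m$. We have $m<r_m<n$, and therefore
$$M_m\cup D_m\cup L_{m,n}\subseteq D_n\subseteq A. \tag{2}$$

*Colouring the decoy.* Let $\rho$ map a set $J\subseteq I_m$ to vertices of $G_{m,n}$. Every $t\in\Theta_m$ with support in $J$ receives a value $t^\rho$ as follows. Send $v_i$ to $\rho(i)$, send $y[\bar\nu]$ to $f_y(\bar\nu^{\,\rho})$, and keep the values of the free variables of $\psi$. The *record* of $\rho$ states, for all such $t,t'$, whether $t^\rho=t'^\rho$ and whether $t^\rho$ has smaller height than $t'^\rho$.

Colour an $m$-clique $Q$ by listing, for every $J\subseteq I_m$ with $|J|\le m$, the record of the increasing map from $J$ onto the $|J|$ smallest vertices of $Q$. There are at most $r_m<n$ colours. So there is a clique $h_1<\dots<h_{2m}$ whose $m$-cliques all have the same colour.

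A *placement* of $J$ is a strictly increasing map $J\to\{h_1,\dots,h_m\}$. Its image becomes the initial part of an $m$-clique on adding vertices from $h_{m+1},\dots,h_{2m}$. Hence all placements of $J$ have the same record.

*Completing the clique.* For $t,t'\in\Theta_m$, take a placement $\rho$ of a set containing both supports. Write $t\approx t'$ if $t^\rho=t'^\rho$, and $t\sqsubset t'$ if $t^\rho$ has smaller height than $t'^\rho$. Restrictions of placements are placements, so these relations do not depend on the choices.

Any three terms have joint support of size at most $6\ell\le m$, and can thus be placed together. By Lemma 9 there is a valuation $\alpha$ with
$$\alpha(t)=\alpha(t')\iff t\approx t'\qquad(t,t'\in\Theta_m). \tag{3}$$

We claim that $\alpha$ satisfies $\Gamma(F_m)$. By Lemma 1(d), it suffices to check $\Gamma(F')$ for $F'\subseteq F_m$ with $|F'|\le\ell$. Let $\rho$ be a placement of the joint support $J$ of $F'$. Its image is a clique of $G_{m,n}$, so (2) gives $t^\rho\in A$ for all $t\in F'$. By Lemma 1(b), $\Gamma(F')$ is true under $t\mapsto t^\rho$. Its atoms are equations between terms of $\Theta_m$ with support in $J$. By (3) they have the same truth values under $\alpha$, which proves the claim.

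By Lemma 1(a), $\psi$ has a solution in which $A$ takes the value $A^*=\alpha(W)\cup\alpha(F_m)$. The choice of $m$ gives $\pi_1(w)\not\approx\kappa_m$ for all $w\in W$, so no member of $\alpha(W)$ has key $\kappa_m$. Closed terms keep their values, and the links with key $\kappa_m$ assign $\alpha(v_i)$ to position $i$. Hence $A^*$ has index $m$. Finally, $|A^*|\le k+|Z_m|\le b$. ∎

Theorem 3 follows from Lemmas 2, 5, 6 and 7.

**Corollary 1 (Prefixes).** Let $w$ be a prefix beginning with $\exists$. The following are equivalent.

(i) Over every theory, every admissible constraint consisting of one chain with prefix $w$ is bounded.

(ii) $w$ belongs to $\exists^*\forall^*$ or to $\exists^*\forall\exists^*$.

*Proof.* Theorem 2 shows that (ii) implies (i). If (ii) fails, then $w$ has at least two RUQ, and some RUQ precedes a REQ. So $w$ has a subsequence $\exists\forall\forall\exists$ or $\exists\forall\exists\forall$ starting at its first letter. Pad $\sigma_{\rm a}$ or $\sigma_{\rm b}$ with unused quantifiers. The solutions do not change, since the first REQ makes $A$ nonempty. ∎

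## 6 The Dichotomy in Practice

### 6.1 The Basic Loop

The first diverging formula of [5, Section 4.2] is
$$\forall x\in\{a\}\cup A\ \ \exists y\in\{b\}\cup A:\phi(x,y).$$
Put $\phi'(x,y)=\phi(x,y)\vee\phi(x,b)$. For nonempty $A$, the formula is equivalent to
$$\bigl(\exists y\in A:\phi'(a,y)\bigr)\wedge\bigl(\forall x\in A\ \exists y\in A:\phi'(x,y)\bigr).$$
The case $A=\emptyset$ is decidable by Lemma 2. So Theorem 2(c) applies to every choice of $\phi$. It applies equally to Example 1, whose first loop has $g_\sigma(1)=2$ and whose second has $g_\sigma(1)=\infty$.

### 6.2 Relational Composition

For composition inclusions, the syntactic criterion of [5] cannot be improved at all.

**Corollary 2.** Let $\sigma$ be a finite system of inclusions $R_i\subseteq R_j\circ R_l$ between binary relations, coded as in Remark 1. Draw arcs $i\to j$ and $i\to l$ for each inclusion. Over every theory, $\mathrm{SAT}(\sigma)$ is decidable if this graph is acyclic, and r.e.-complete otherwise.

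*Proof.* Each inclusion is a $\forall\exists\exists$ chain, so Theorem 2(c) applies. If the graph is acyclic, closing one pair under chosen witnesses produces a tree of bounded depth and bounded branching. Hence $g_\sigma(1)<\infty$.

Otherwise let $n\ge3$, and identify the residues modulo $2^n-1$ with distinct elements of the theory. Let every $R_i$ be
$$E=\{(x,x+2^s):x\in\mathbb Z/(2^n-1),\ s\in\mathbb Z/n\}.$$
For distinct $s,s'\in\{0,\dots,n-1\}$, the number $2^s+2^{s'}$ is smaller than $2^n-1$ and is not a power of two. So a pair of step $2^s$ is the composition of two pairs of $E$ in exactly one way, and both have step $2^{s-1}$. Thus all inclusions hold.

A sub-solution containing a pair of a relation on the cycle must contain pairs of all $n$ steps. Hence $g_\sigma(1)\ge n$ for every $n$. ∎

### 6.3 Recognising Admissible Loops

No decidable test can replace the domain graph and be exact for all filters. Given a program over $\mathcal T$ and a configuration $c_0$, consider (1) with this filter: either $x=(0,c_0)$, or $y=(t,c)$ and $x=((0,t),c')$ with $c'$ the successor configuration of $c$.

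The solutions are the finite initial segments of the run from $c_0$, with time stamps. By Theorem 2(c), the loop is admissible exactly if the run halts. So admissibility is undecidable over $\mathcal T$, already for the prefix $\forall\exists$.

## 7 Discussion and Related Work

The closest work is that of Cristiá and Rossi [5], which supplies the language, the loop criterion and the diverging examples. Similar acyclicity conditions appear in many-sorted logic [1] and in complete instantiation for SMT [8]. Semantic bounded-submodel conditions were studied by Sankaran and Chakraborty [14]. Section 3 uses these known ideas. To our knowledge, Theorems 2 and 3 are new. They relate to earlier results as follows.

1. **Undecidability.** Cantone and Longo [4] prove undecidability for extensions of a quantified set language by particular operators, including composition. Feldman et al. [7] prove it for inductiveness of $\forall^*\exists^*$ invariants, and Mohamed et al. [12] for unrestricted set filters. These results concern chosen operators or whole classes of formulas. Theorem 2 concerns each simple constraint separately, over an arbitrary theory, and assumes only that it is unbounded.

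2. **Decidable formulas with loops.** The separated fragment [15] allows quantifier alternation, but its sentences are equivalent to $\exists^*\forall^*$ sentences, so it stays on the bounded side. Elad and Shoham [6] allow self-loops on an ordered sort and consider infinite models. They restrict the rest of the formula, and in particular allow no arc from that sort to another. The arc $A\to B$ used in Theorem 2 is of this excluded kind.

3. **Hereditary model checking.** Bodirsky and Guzmán-Pro [2] ask whether all substructures of a given finite structure satisfy a fixed sentence. They show that this is in P for the prefixes $\forall^*\exists^*$ and $\forall^*\exists\forall^*$, and can be coNP-complete for all others. Their tractable prefixes are the duals of our simple ones. The elimination order in (R3)–(R5) adapts their certificate idea, and their hard examples also combine a witness cycle with a clique condition. The new step in Section 4 is to index such certificates by the points of a linear order, so that an arbitrary loop forces a successor relation. Theorem 3 requires something different from hardness, namely that a single family of solutions defeats all loop-free formulas.

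4. **Ramsey methods.** Stretching a homogeneous configuration goes back to Ramsey's decision procedure. Its use with structural Ramsey theorems follows the method of canonical functions [3]. Our addition is a constraint whose solutions carry the Ramsey graphs needed to shrink them.

## 8 Final Remarks

For simple constraints, bounded instantiation is a complete method: if any algorithm decides such a constraint together with all loop-free formulas, then so does the procedure of Theorem 1. With two RUQ this fails, although our example is artificial and its bounds are far from practical.

Two questions remain open. First, the example uses its leading REQ to hide which key is active. We do not know whether admissibility implies boundedness for the prefixes $\forall\forall\exists$ and $\forall\exists\forall$ without that REQ. Second, Theorem 3 is proved only over binary trees. Extending it to linear integer arithmetic with pairs would need a replacement for Lemma 9.

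## A Proofs

In [5], a $\forall\exists$ loop is a cycle whose arcs come from pairwise different chains.

**Lemma 8.** A conjunction of chains has such a loop if and only if its arcs form a directed cycle.

*Proof.* One direction is immediate. For the other, take a shortest cycle, and suppose two of its arcs $D\to E$ and $D'\to E'$ come from the same chain. Assume the RUQ over $D$ comes first. Then the REQ over $E'$ lies in its scope, so $D\to E'$ is an arc. Since $E'\ne E$, this arc gives a shorter cycle, a contradiction. ∎

The last step of the next proof is the familiar independence of disequations over trees [10].

**Lemma 9 (Gluing).** Let $\Theta$ be a saturated set of $\mathcal T$-terms, with binary relations $\approx$ and $\sqsubset$. Suppose that for any three terms of $\Theta$ there is a valuation of their variables under which, on all terms of $\Theta$ using only those variables, $\approx$ means equal value and $\sqsubset$ means smaller height. Then there is a valuation $\alpha$ such that, for all $t,t'\in\Theta$, we have $\alpha(t)=\alpha(t')$ exactly if $t\approx t'$.

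*Proof.* The hypothesis gives the following facts about terms of $\Theta$.

1. $\approx$ is an equivalence, and $\sqsubset$ induces a strict partial order on its classes.
2. No pair term is equivalent to $0$, and $t_i\sqsubset(t_1,t_2)$ for $i=1,2$.
3. Two pair terms are equivalent exactly if their corresponding components are.
4. If $\pi_i(t)\in\Theta$, then either $t\approx(\pi_1(t),\pi_2(t))$ or $t\approx\pi_1(t)\approx\pi_2(t)\approx0$.

Assign a formal term to each class, by recursion along $\sqsubset$. The class of $0$ receives $0$. A class containing $(t_1,t_2)$ receives the pair of the formal terms of the classes of $t_1$ and $t_2$. The remaining classes receive distinct symbols $\xi_1,\xi_2,\dots$. By facts 1–3 this is well defined and, by induction, injective. Every formal term has height less than $N=|\Theta|$.

Replace each $\xi_i$ by the number $iN$. We show that distinct formal terms give distinct trees. At a topmost position where they differ, either $0$ faces a pair, which is immediate, or some $\xi_i$ faces a term $\tau\neq\xi_i$.

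If $\tau$ contains no symbol $\xi_j$, its value has height less than $N$. Otherwise let $j$ be the largest index occurring in $\tau$. The height of its value lies in $[jN,(j+1)N)$, and equals $jN$ only if $\tau=\xi_j$. In both cases the height differs from $iN$.

We have obtained an injective map from classes to trees that respects $0$ and pairing. By fact 4 it also respects projections. Let $\alpha$ send each variable to the tree of its class. By induction on terms, $\alpha(t)$ is the tree of the class of $t$ for every $t\in\Theta$, as required. ∎
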